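# Hybrid CQ projection algorithm for nonconvex split feasibility problems: the role of boundary smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid CQ algorithm of Dang, Xue and Wang was analyzed for convex sets, but the set $Q$ on which it was tested is not convex. We ask what the algorithm does when $Q$ is nonconvex. We take $C\subset\mathbb R^N$ closed and convex with nonempty interior and assume a visibility condition. This condition holds for the test problem and whenever $Q$ is star-shaped with respect to a ball centered in $A(C)$.

If $\partial Q$ is $C^{1,1}$, the algorithm converges R-linearly to a solution from almost every starting point, and for semialgebraic data it converges from every starting point. If $\partial Q$ is $C^2$ and $C=\mathbb R^N$, it converges R-linearly from every starting point, without any Łojasiewicz or second-order growth condition. Under a transversality condition, this extends to sets $C$ defined by finitely many balls and halfspaces and, for $N\le3$, by finitely many convex $C^2$ inequalities. Continuity of the second derivatives cannot be dropped: we construct a problem in $\mathbb R^3$ in which $\partial Q$ is twice differentiable with bounded curvature and the cluster points fill a circle.

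**MSC:** 47J25; 65K10; 90C26

**Keywords:** split feasibility problem; hybrid projection algorithm; Armijo-type line search; star-shaped set; linear convergence

## 1 Introduction

Given closed sets $C\subset\mathbb R^N$, $Q\subset\mathbb R^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) asks for a point of

$$\Gamma:=\{x\in C\mid Ax\in Q\}.\tag{1.1}$$

It goes back to Censor and Elfving [1], and the standard method for convex sets is Byrne's CQ algorithm [2]. Dang, Xue and Wang [3] combined that method with a line search of Solodov–Svaiter type [4] and with the hybrid projection step of Haugazeau [5] and Nakajo and Takahashi [6]. Each of their iterates is the projection of the starting point onto the intersection of $C$ and two halfspaces. They proved convergence for convex $C$ and $Q$. Their test problem, however, uses $Q=\{x\in\mathbb R^3\mid x_2-x_3^2\le1\}$, which is not convex. For such a set the halfspaces may cut off solutions, and the convergence proof does not apply.

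Earlier work does not seem to settle what happens then. Even for convex constraints, the general estimates we know for the iterates of Haugazeau's method are of order $k^{-1/2}$. Pang [7] obtained this rate under a linear metric inequality, and Combettes and Pokutta [8] obtained it for one differentiable constraint with a Slater point. For the nonconvex SFP, Chen *et al.* [9] and Gibali *et al.* [10] proved convergence of CQ-type methods through the Kurdyka–Łojasiewicz property, and [9] also gives local rates. These analyses start from a descent property, which the hybrid step is not designed to have. For nonmonotone variational inequalities with a dual solution, Ye and He [11] and Burachik and Díaz Millán [12] proved convergence of projection methods with line search. They retain every halfspace generated, so their subproblems grow without bound.

In this paper, we study the algorithm of [3] unchanged. The set $C$ is convex with nonempty interior, and convexity of $Q$ is replaced by the visibility condition (A1) below. The outcome depends on the smoothness of $\partial Q$.

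- If $\partial Q$ is $C^{1,1}$, convergence is R-linear from almost every starting point. It is R-linear from every starting point if $\Gamma$ is convex, and the sequence always converges if $\Gamma$ is semialgebraic (Theorem 3.1).
- If $\partial Q$ is $C^2$, convergence is R-linear from every starting point, provided that $C$ satisfies (A3). This covers $C=\mathbb R^N$ and, under transversality, boxes and balls (Theorem 3.2).
- For $C=\mathbb R^3$, the sequence can fail to converge although $\partial Q$ is everywhere twice differentiable with bounded curvature (Theorem 4.1).

Section 2 contains the assumptions and two auxiliary results. Section 3 recalls the algorithm and proves the convergence theorems. Section 4 treats the test problem of [3] and constructs the counterexample. Section 5 closes with some remarks.

## 2 Preliminaries

Throughout, $C$ is closed and convex with nonempty interior, $Q$ is closed and nonempty, and $A\neq0$. We write $N_C$ for the normal cone of $C$ and $P_Q$ for any fixed selection of nearest points in $Q$. The letters $c$ and $K$ denote positive constants that may change from line to line and do not depend on the iteration index. Put

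$$\delta(x):=\operatorname{dist}(Ax,Q),\qquad F(x):=A^T\big(Ax-P_Q(Ax)\big).$$

The map $P_Q$ is monotone, as one sees by adding the inequality $\|u-P_Qu\|^2\le\|u-P_Qv\|^2$ to the one with $u,v$ exchanged. Hence

$$\|F(x)\|\le\|A\|\delta(x),\qquad \langle F(x)-F(y),x-y\rangle\le\|A\|^2\|x-y\|^2.\tag{2.1}$$

We use the following assumptions.

**(A1)** There are $w\in C$ and $\rho>0$ such that $\langle F(x),x-w\rangle\ge\rho\,\delta(x)$ for all $x\in C$.

**(A2)** The boundary of $Q$ is $C^{1,1}$. That is, near each boundary point and after a rotation, $Q$ is the epigraph of a function with Lipschitz gradient.

A $C^2$ boundary is defined in the same way.

**Remark 2.1** (1) Suppose that $Q$ is star-shaped with respect to each point of the closed ball $B(Aw,\rho)$, where $w\in C$. For $p=P_Q(Ax)$ and $z$ in this ball, we have $\langle Ax-p,z-p\rangle\le0$. Maximizing over $z$ gives $\langle Ax-p,p-Aw\rangle\ge\rho\delta(x)$, which implies (A1). In particular, a convex $Q$ satisfies (A1) if $A(C)$ meets its interior.

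(2) By (2.1), condition (A1) survives small changes of $w$ if $\rho$ is decreased. We therefore assume that $W:=B(w,\rho)\subset C$ and

$$\langle F(x),x-z\rangle\ge\rho\,\delta(x),\qquad x\in C,\ z\in W.\tag{2.2}$$

Let $g(x)$ be the signed distance from $Ax$ to $\partial Q$, positive outside $Q$, so that $\Gamma=C\cap\{g\le0\}$. Under (A2), $g$ has a locally Lipschitz gradient on a neighborhood of $A^{-1}(\partial Q)$, and $g$ is $C^2$ there if $\partial Q$ is $C^2$ [13, Chapter 7]. At points of this neighborhood where $g>0$, we have $\delta=g$ and $F=g\nabla g$.

**Lemma 2.1** *Assume* (A2). *Let $\bar x,w\in C$, $A\bar x\in\partial Q$ and $\langle\nabla g(\bar x),w-\bar x\rangle<0$. Then $P_\Gamma$ is single-valued and Lipschitz near $\bar x$, and $\operatorname{dist}(x,\Gamma)\le K\delta(x)$ for $x\in C$ near $\bar x$.*

*Proof* For $x$ near $\bar x$ and small $t\ge0$, we have $g(x+t(w-x))\le g(x)-ct$. This gives the last assertion.

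Let $v$ be near $\bar x$, and let $x$ be a nearest point to $v$ in $\Gamma$. Then $x$ is near $\bar x$, and the multiplier rule [14, Corollary 6.15] gives
$$v-x=\lambda\nabla g(x)+\nu,\qquad \lambda\ge0,\quad \lambda g(x)=0,\quad \nu\in N_C(x).$$
Taking the inner product with $w-x$ shows that $\lambda\le K\|v-x\|$. If $(v',x')$ is a second such pair and the neighborhood is small enough, then
$$\langle v-x,x'-x\rangle\le\lambda\langle\nabla g(x),x'-x\rangle\le K\lambda\|x'-x\|^2\le\tfrac14\|x'-x\|^2.$$
Adding the symmetric inequality yields $\|x-x'\|\le2\|v-v'\|$. □

The next lemma concerns projected gradient steps of Polyak type [15] for a possibly indefinite quadratic. Its proof uses an elementary case of the error bounds for quadratic problems (cf. [16]).

**Lemma 2.2** *Let $D$ be a translate of a polyhedral convex cone in a Euclidean space, and let $h$ be a polynomial of degree at most two. Let $u^0\in D$ and*
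$$u^{j+1}=P_D\big(u^j-\tau_j\nabla h(u^j)\big),\qquad0<\tau_j\le1.$$
*Suppose that $h(u^j)=r_j+d_j$, where $\{r_j\}$ is nondecreasing, $d_j\ge0$, and*

$$\langle\nabla h(u^j),u^j-u^{j+1}\rangle\le2d_j,\qquad\sum_{i=0}^jd_i\le K(1+r_j-r_0).\tag{2.3}$$

*Then $\sum_jd_j<\infty$.*

*Proof* After a translation and a shift of the $r_j$, we may assume that $D$ is a cone and $h(u)=\frac12\langle Su,u\rangle+\langle p,u\rangle$ with $S$ symmetric. By (2.3), it suffices to rule out $r_j\to\infty$. Suppose that this happens.

Put $\Delta^j=u^{j+1}-u^j$. The projection inequality and (2.3) give $\langle\nabla h(u^j),\Delta^j\rangle\le0$ and $\|\Delta^j\|^2\le2\tau_jd_j$. Let $Y$ be the span of the face of $D$ that contains $u^{j+1}$ in its relative interior. Then $\Delta^j+\tau_j\nabla h(u^j)$ is orthogonal to $Y$. Since $\langle\nabla h(u),u\rangle=2h(u)-\langle p,u\rangle$, we get

$$\tfrac12\big(\|u^{j+1}\|^2-\|u^j\|^2\big)\le\langle\Delta^j,u^{j+1}\rangle=-\tau_j\langle\nabla h(u^j),u^{j+1}\rangle\le\tau_j\big(\langle p,u^j\rangle-2r_j\big).\tag{2.4}$$

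Thus $\|u^{j+1}\|\le\|u^j\|+\tau_j\|p\|$ for large $j$. With $\Sigma_j=\sum_{i<j}\tau_i$, it follows that

$$r_j\le h(u^j)\le K(1+\Sigma_j)^2.\tag{2.5}$$

In particular, $\Sigma_j\to\infty$.

Diagonalizing $P_YS$ on $Y$ gives $|\langle Su,u\rangle|\le K\|P_YSu\|^2$ for $u\in Y$. One constant serves for all the finitely many faces. Since $P_YSu^{j+1}=P_Y(-\Delta^j/\tau_j+S\Delta^j-p)$, we obtain
$$|\langle Su^{j+1},u^{j+1}\rangle|\le K(1+d_j/\tau_j).$$
Also $h(u^{j+1})\le h(u^j)+K\|\Delta^j\|^2\le r_j+Kd_j$. Therefore
$$\langle p,u^j\rangle=h(u^{j+1})-\tfrac12\langle Su^{j+1},u^{j+1}\rangle-\langle p,\Delta^j\rangle\le r_j+K(1+d_j/\tau_j).$$

From some index $j_0$ on, $r_j\ge1$ and the right side of (2.4) is at most $-\frac12\tau_jr_j+Kd_j$. Summing and using (2.3), we find a constant $K_1$ with
$$\Theta_{j+1}:=\sum_{i=j_0}^j\tau_ir_i\le K_1r_j.$$
Hence $\Theta_{j+1}\ge(1+\tau_j/K_1)\Theta_j$. Consequently $K_1r_j\ge\Theta_j\ge ce^{c\Sigma_j}$ for $j>j_0$, which contradicts (2.5). □

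## 3 Algorithm and convergence analysis

**Algorithm 3.1** (Dang, Xue and Wang [3])

*Step 0.* Take $x^0\in C$, $\eta_{-1}>0$, $\gamma,\sigma\in(0,1)$ and $\theta>1$. Set $k=0$.

*Step 1.* Put $\mu_k=\min\{\theta\eta_{k-1},1\}$ and $e^k=x^k-P_C(x^k-\mu_kF(x^k))$. Stop if $e^k=0$.

*Step 2.* Let $\eta_k$ be the largest $\eta\in\{\mu_k,\gamma\mu_k,\gamma^2\mu_k,\dots\}$ for which

$$\langle F(x^k-\eta e^k),e^k\rangle\ge\frac{\sigma}{\mu_k}\|e^k\|^2,\tag{3.1}$$

and put $y^k=x^k-\eta_ke^k$.

*Step 3.* Put $x^{k+1}=P_{C\cap H_k^1\cap H_k^2}(x^0)$, where
$$H_k^1=\{x\mid\langle x-y^k,F(y^k)\rangle\le0\},\qquad H_k^2=\{x\mid\langle x-x^k,x^0-x^k\rangle\le0\}.$$
Increase $k$ by one and return to Step 1.

**Remark 3.1** We read the exponent $k$ in [3, (3.2)] as the backtracking index, and we call the initial stepsize $\eta_{-1}$. We say that the algorithm *converges R-linearly* if it stops at a point of $\Gamma$, or if $\|x^k-x^*\|\le K\alpha^k$ for some $x^*\in\Gamma$ and $\alpha\in(0,1)$. The constants may depend on $x^0$.

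We use the notation
$$\delta_k=\delta(x^k),\qquad s^k=x^{k+1}-x^k,\qquad R_k=\tfrac12\|x^k-x^0\|^2,\qquad a^k=F(y^k)/\delta(y^k).$$
Four lemmas prepare the main results. The first needs no smoothness.

**Lemma 3.1** *Under* (A1), *the algorithm is well defined and can stop only at a point of $\Gamma$. If it does not stop, then $W\subset C\cap H^1_k\cap H^2_k$ for all $k$, the sequence $\{x^k\}$ is bounded, $\delta_k>0$, and*

$$\|x^k-y^k\|\le K\delta_k,\qquad c\delta_k\le\langle a^k,x^k-y^k\rangle\le K\delta_k,\tag{3.2}$$

$$c\delta_k^2\le\tfrac12\|s^k\|^2\le R_{k+1}-R_k\le K\delta_k.\tag{3.3}$$

*In particular, $R_k$ increases to a finite limit $R_\infty$, and $\delta_k\to0$.*

*Proof* The projection inequality gives $\langle F(x^k),e^k\rangle\ge\|e^k\|^2/\mu_k$. By (2.1), the test (3.1) therefore holds whenever $\eta\|A\|^2\le1-\sigma$. So the line search ends, and by induction
$$\mu_k\ge\eta_k\ge\min\{\eta_{-1},\,1,\,\gamma(1-\sigma)/\|A\|^2\}.$$

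Since $y^k\in C$, (2.2) gives $W\subset H^1_k$. If $W\subset H^2_k$, then $x^{k+1}$ exists, $\|x^{k+1}-x^0\|\le\|w-x^0\|$, and $W\subset H^2_{k+1}$ by the projection inequality. As $H_0^2=\mathbb R^N$, these statements hold for all $k$.

Testing the projection in Step 1 against $w$ and using (2.2) gives
$$\mu_k\rho\delta_k\le\|e^k\|\big(\mu_k\|F(x^k)\|+\|w-x^k+e^k\|\big).$$
Hence $e^k=0$ only if $x^k\in\Gamma$, and $c\delta_k\le\|e^k\|\le\|A\|\delta_k$. By (3.1), $\langle F(y^k),x^k-y^k\rangle\ge c\delta_k^2$. Thus $0<\delta(y^k)\le K\delta_k$, and (3.2) follows because $\|a^k\|\le\|A\|$.

The first two inequalities in (3.3) follow from $x^{k+1}\in H^1_k$ and $x^{k+1}\in H_k^2$, respectively. For the third, put $\pi=\langle a^k,x^k-y^k\rangle$ and $t=\pi/(\rho+\pi)$. By (2.2), the point $x^k+t(w-x^k)$ lies in $C\cap H^1_k\cap H^2_k$. So $R_{k+1}\le R_k+Kt\le R_k+K\delta_k$. □

For the next three lemmas, assume that (A1) and (A2) hold and that the algorithm does not stop. Every cluster point $\bar x$ then satisfies

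$$\bar x\in C,\qquad A\bar x\in\partial Q,\qquad\langle\nabla g(\bar x),\bar x-w\rangle\ge\rho.\tag{3.4}$$

For large $k$, the triangle with vertices $x^k,y^k,x^{k+1}$ lies in a fixed compact neighborhood of the cluster set on which $\nabla g$ is Lipschitz. Moreover, $a^k=\nabla g(y^k)$.

**Lemma 3.2** *There is $q\in(0,1)$ such that, for large $k$ and all $l\ge k$,*

$$\delta_{k+1}\le q\delta_k+K\|s^k\|^2,\qquad\delta_{k+1}\le K\delta_k,\qquad\sum_{i=k}^l\delta_i\le K(\delta_k+R_l-R_k).\tag{3.5}$$

*Proof* Expanding $g$ at $y^k$ and using (3.2) gives $g(y^k)\le\delta_k-c\delta_k+K\delta_k^2$. Since $x^{k+1}\in H^1_k$, the same expansion gives
$$\delta_{k+1}\le g(y^k)+K\|x^{k+1}-y^k\|^2\le g(y^k)+K\|s^k\|^2+K\delta_k^2.$$
This proves the first inequality. The second follows from (3.3). The third follows by summing the first and using (3.3). □

Call an index $k$ *slow* if $\delta_{k+1}>\frac{1+q}2\delta_k$. By (3.5), large slow indices satisfy $\|s^k\|^2\ge c\delta_k$.

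**Lemma 3.3** *For large $k$ there are $t_k\le1$, $\beta_k>0$ and $\nu^k\in N_C(x^{k+1})$, bounded uniformly in $k$, such that*

$$s^k+t_k(x^k-x^0)+\beta_k\nabla g(y^k)+\nu^k=0,\qquad\langle\nabla g(y^k),x^{k+1}-y^k\rangle=0,\tag{3.6}$$

$$R_{k+1}-R_k\le K\beta_k\delta_k,\qquad t_k\ge c\beta_k-K\|s^k\|.\tag{3.7}$$

*If $k$ is also slow, then $\beta_k\ge c$ and $t_k\ge c$.*

*Proof* All three sets in Step 3 contain $W$, so the normal cone of their intersection is the sum of their normal cones. This gives the first equation in (3.6), with multipliers $\beta_k\ge0$ for $H^1_k$ and $1-t_k\ge0$ for $H^2_k$.

Take its inner product with $s^k$. Complementarity and $\langle\nu^k,s^k\rangle\ge0$ give
$$0<R_{k+1}-R_k\le\|s^k\|^2+\langle x^k-x^0,s^k\rangle\le\beta_k\langle a^k,x^k-y^k\rangle.$$
This proves $\beta_k>0$, hence the second equation in (3.6), and also the first part of (3.7).

Next take the inner product with $w-x^{k+1}$. By (2.2) and $W\subset C$,
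$$\rho(\beta_k+\|\nu^k\|)\le K\|s^k\|+t_k\langle x^k-x^0,w-x^{k+1}\rangle.$$
The last inner product lies in $[c,K]$ for large $k$, since $W\subset H^2_k$ implies $\langle x^k-x^0,w-x^k\rangle\ge\rho\|x^1-x^0\|$. Thus
$$1\ge t_k\ge c(\beta_k+\|\nu^k\|)-K\|s^k\|.$$
This gives boundedness and the rest of (3.7). The statement about slow indices follows from (3.3) and (3.7). □

Let $U$ be the open set of points near which $P_\Gamma$ is single-valued and Lipschitz. For integers $m\ge2$, consider the penalty function
$$E_m(v)=\tfrac12\|v-x^0\|^2+\tfrac{m-1}2\operatorname{dist}(v,\Gamma)^2.$$
On $U$ we have $\nabla E_m=\Phi_m-x^0$, where $\Phi_m(v)=mv-(m-1)P_\Gamma(v)$ does not depend on $x^0$. The following lemma shows that slow indices produce almost critical points of $E_m$.

**Lemma 3.4** *Suppose that $x^k\to\bar x$ along an infinite sequence of slow indices. Then there are $m\ge2$ and points $v^k\to\bar v\in U$ such that, for large $k$ in this sequence,*

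$$\|\nabla E_m(v^k)\|^2\le K\delta_k,\qquad R_\infty-R_k\le K\big(|E_m(v^k)-E_m(\bar v)|+\delta_k\big).\tag{3.8}$$

*In particular, $\Phi_m(\bar v)=x^0$.*

*Proof* Write $x=x^{k+1}$. Dividing (3.6) by $t_k\ge c$ gives
$$x^0-x=(\beta_k/t_k)\nabla g(x)+\nu^k/t_k+O(\sqrt{\delta_k}).$$
For $z\in\Gamma$ in a small fixed ball about $\bar x$, we have $g(z)\le0<g(x)$, and so $\langle\nabla g(x),z-x\rangle\le K\|z-x\|^2$. Hence there is a constant $K_0$ such that, for these $z$,
$$\langle x^0-x,z-x\rangle\le K_0(\|z-x\|^2+\delta_k).$$

Put $v^k=x+(x^0-x)/m$ and $\bar v=\bar x+(x^0-\bar x)/m$. By (3.4) and Lemma 2.1, we can fix $m\ge4K_0$ so large that $\bar v\in U$ and $z:=P_\Gamma(v^k)$ eventually lies in that ball. Then
$$\operatorname{dist}(v^k,\Gamma)^2-\|v^k-x\|^2=\|z-x\|^2-\tfrac2m\langle x^0-x,z-x\rangle\ge\tfrac12\|z-x\|^2-\tfrac12\delta_k.$$
The left side is at most $K\delta_k$, because $\operatorname{dist}(x,\Gamma)\le K\delta_{k+1}\le K\delta_k$. So both $\|z-x\|^2$ and the left side are $O(\delta_k)$. Direct substitution now gives
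$$\nabla E_m(v^k)=(m-1)(x-z),\qquad E_m(v^k)=(1-\tfrac1m)R_{k+1}+O(\delta_k).$$
In the limit, $E_m(\bar v)=(1-\frac1m)R_\infty$. Together with (3.3), these identities imply (3.8). □

We now prove the first main result. It uses two familiar devices: the Sard argument for distance functions [17, Section 6], and the derivation of finite length from a Łojasiewicz inequality [18].

**Theorem 3.1** *Assume* (A1) *and* (A2).

(a) *There is a Lebesgue null set $Z$, depending only on $\Gamma$, such that Algorithm 3.1 converges R-linearly for every $x^0\in C\setminus Z$.*

(b) *If $\Gamma$ is convex, it converges R-linearly for every $x^0\in C$.*

(c) *If $\Gamma$ is semialgebraic, then for every $x^0\in C$ it either stops at a point of $\Gamma$ or converges to one with $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*Proof* We may assume that the algorithm does not stop. Let $S_m$ be the set of points of $U$ at which $\Phi_m$ is not differentiable or has a singular derivative, and put $Z=\bigcup_m\Phi_m(S_m)$. Each $\Phi_m$ is locally Lipschitz, so $Z$ is null by Rademacher's theorem and the area formula [19].

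Let $\bar v\in U$ and $\Phi_m(\bar v)=x^0$. In case (a), $\Phi_m$ has an invertible derivative at $\bar v$. In case (b), $\Phi_m$ is strongly monotone. In both cases $\|v-\bar v\|\le K\|\nabla E_m(v)\|$ near $\bar v$. Since $\nabla E_m$ is locally Lipschitz, the inequality

$$|E_m(v)-E_m(\bar v)|\le K\|\nabla E_m(v)\|^{2\kappa}\tag{3.9}$$

holds near $\bar v$ with $\kappa=1$. In case (c), it holds with some $\kappa\in(\frac12,1]$. This is the Łojasiewicz inequality for a semialgebraic $C^1$ function [20, Theorem 3.1].

We claim that

$$R_\infty-R_k\le K\delta_k^{\kappa}\quad\text{for all large slow }k,\tag{3.10}$$

with $\kappa=1$ in cases (a) and (b), and with some $\kappa\in(\frac12,1]$ in case (c). Otherwise there are slow indices $k_j\to\infty$ with $R_\infty-R_{k_j}>j\delta_{k_j}$ in the first two cases, and with $R_\infty-R_{k_j}>\delta_{k_j}^{1/2+1/j}$ in the third. On a subsequence along which $x^{k_j}$ converges, this contradicts (3.8) and (3.9).

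Let $T_k=\sum_{i\ge k}\delta_i$. By (3.5) and (3.10), $T_k\le K\delta_k^\kappa$ for large slow $k$. Starting from any other index, $\delta_i$ decreases geometrically until the next slow index, if there is one. Hence $T_k\le K\delta_k^\kappa$ for all large $k$.

If $\kappa=1$, then $T_{k+1}\le(1-1/K)T_k$. Since $\|s^k\|\le K\sqrt{\delta_k}$, this proves R-linear convergence. If $\kappa>\frac12$, then
$$\|s^k\|\le K\frac{\delta_k}{\sqrt{\delta_k}}\le K\frac{T_k-T_{k+1}}{T_k^{1/(2\kappa)}}\le K\int_{T_{k+1}}^{T_k}t^{-1/(2\kappa)}\,dt,$$
and the right side is summable. In each case the limit lies in $\Gamma$ because $\delta_k\to0$. □

For a $C^2$ boundary we can remove the exceptional set, without using (3.9). We need the following condition on $C$.

**(A3)** $C=\{x\mid\varphi_i(x)\le0\text{ for all }i\}$ for a finite, possibly empty, family of convex $C^2$ functions, and:

(i) if $x\in C$, $Ax\in\partial Q$ and some constraint is active at $x$, then $\nabla g(x)$ and the gradients of the active constraints are linearly independent;

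(ii) either every Hessian $\nabla^2\varphi_i$ is a multiple of the identity, as for halfspaces and balls, or $N\le3$.

For $C=\mathbb R^N$, condition (A3) holds trivially.

**Theorem 3.2** *Assume* (A1) *and* (A3), *and let $\partial Q$ be $C^2$. Then Algorithm 3.1 converges R-linearly for every $x^0\in C$.*

*Proof* Suppose that it does not. We rescale long stretches of the sequence on which the residual fails to halve, and obtain a limit that Lemma 2.2 excludes.

*Choice of the stretches.* For each $n$ there is $l\ge n$ with $\delta_{l+j}>\delta_l/2$ for $0\le j\le n$. Otherwise (3.5) and (3.3) would give geometric decay of $\delta_k$ and $\|s^k\|$. For large $n$, the first slow index from $l$ on occurs within a bounded number of steps. Call it $k_n-1$, so that $\delta_{k_n}\le K\delta_l$. Put
$$\varepsilon_n=\sqrt{\delta_{k_n}},\qquad o^n=x^{k_n}.$$

For each fixed $j\ge0$ and large $n$, we have $\delta_{k_n+j}\ge c\varepsilon_n^2$, with $c$ independent of $j$. For each fixed $j\ge-1$ and $k=k_n+j$, Lemmas 3.1 and 3.2 and the slowness of $k_n-1$ give
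$$\delta_k=O(\varepsilon_n^2),\quad y^k-x^k=O(\varepsilon_n^2),\quad R_{k+1}-R_k=O(\varepsilon_n^2),\quad s^k=O(\varepsilon_n),$$
with constants that may depend on $j$. All limits below are taken as $n\to\infty$ along a diagonal subsequence.

Let $o^n\to\bar x$, and let $J$ index the constraints active at $\bar x$. By (A3)(i) and (3.4), the vectors $\nabla g(\bar x)$ and $\nabla\varphi_i(\bar x)$, $i\in J$, are linearly independent. So in (3.6) we can write
$$\nu^k=\sum_{i\in J}\xi_{k,i}\nabla\varphi_i(x^{k+1}),\qquad0\le\xi_{k,i}\le K,\qquad\xi_{k,i}\varphi_i(x^{k+1})=0.$$

*The quadratic model.* Using the slow index $k=k_n-1$, define $\lambda_n=\beta_k/t_k$ and $\lambda_{n,i}=\xi_{k,i}/t_k$. By Lemma 3.3, we may assume that $\lambda_n\to\lambda>0$ and $\lambda_{n,i}\to\bar\lambda_i\ge0$. We may also assume that $\lambda_{n,i}/\varepsilon_n$ tends to infinity for $i$ in a set $J_+\subset J$ and is bounded for the other $i$. Then $\varphi_i(o^n)=0$ for $i\in J_+$. Put
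$$L_n(x)=\tfrac12\|x-x^0\|^2+\lambda_ng(x)+\sum_{i\in J_+}\lambda_{n,i}\varphi_i(x).$$

By (3.6), $\nabla L_n(o^n)=O(\varepsilon_n)$. The second derivatives of $g$ and the $\varphi_i$ are continuous at $\bar x$. Hence the functions
$$u\mapsto\varepsilon_n^{-2}\big(L_n(o^n+\varepsilon_nu)-L_n(o^n)\big)$$
converge, together with their gradients and uniformly on bounded sets, to a polynomial $h$ of degree at most two.

From now on $k=k_n+j$ with $j\ge0$ fixed. Define
$$u^j=\lim\frac{x^k-o^n}{\varepsilon_n},\quad d_j=\lambda\lim\frac{\delta_k}{\varepsilon_n^2},\quad r_j=\lim\frac{R_k-R_{k_n}}{\varepsilon_n^2}-\lambda,\quad\bar t_j=\lim t_k\in[0,1].$$
Then $\inf_jd_j>0$, the sequence $\{r_j\}$ is nondecreasing, and (3.5) gives the second condition in (2.3). Since $\varphi_i(x^k)\le0$,

$$h(u^j)\le r_j+d_j,\tag{3.11}$$

with equality if the constraints in $J_+$ are active at $x^k$ for large $n$.

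*The active constraints.* We rewrite (3.6) as

$$\begin{aligned}s^k&+t_k\nabla L_n(x^k)+t_k\sum_{i\in J_+}\lambda_{n,i}\big(\nabla\varphi_i(x^{k+1})-\nabla\varphi_i(x^k)\big)\\&+\beta'\nabla g(y^k)+\sum_{i\in J}\xi_i'\nabla\varphi_i(x^{k+1})=O(\varepsilon_n^2).\end{aligned}\tag{3.12}$$

Here $\beta'=\beta_k-t_k\lambda_n$, while $\xi'_i=\xi_{k,i}-t_k\lambda_{n,i}$ for $i\in J_+$ and $\xi_i'=\xi_{k,i}$ otherwise. The first line is $O(\varepsilon_n)$. By linear independence, so are $\beta'$ and the $\xi_i'$.

We show by induction on $j$ that the constraints in $J_+$ are active at $x^k$ for large $n$, and that $\bar t_j>0$. They are active for $j=0$. Suppose that they are active for some $j$.

If $\bar t_j=0$, then (3.7) gives $\beta_k\to0$ and $r_{j+1}=r_j$. By (3.3) and (3.5), $u^{j+1}=u^j$ and $d_{j+1}\le qd_j$. Then (3.11) yields
$$r_j+d_j=h(u^j)=h(u^{j+1})\le r_j+qd_j,$$
which is impossible. So $\bar t_j>0$. For $i\in J_+$ it follows that $\xi_{k,i}/\varepsilon_n\to\infty$, and hence $\varphi_i(x^{k+1})=0$. This completes the induction, and (3.11) is always an equality.

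*The limiting iteration.* Let $V$ be the subspace orthogonal to $\nabla g(\bar x)$ and to $\nabla\varphi_i(\bar x)$, $i\in J_+$. Put $b_i=-\lim\varphi_i(o^n)/\varepsilon_n\in[0,\infty]$. All the $u^j$ lie in
$$D=\{u\in V\mid\langle\nabla\varphi_i(\bar x),u\rangle\le b_i,\ i\in J\setminus J_+\}.$$
By linear independence, $D$ is a translate of a polyhedral cone in $V$.

Let $B=\sum_{i\in J_+}\bar\lambda_i\nabla^2\varphi_i(\bar x)$. By (A3)(ii), there is $b\ge0$ with $P_VBu=bu$ for all $u\in V$. In the case $N\le3$, this holds because either $J_+$ is empty or $\dim V\le1$.

Regard $h$ as a function on $V$. Divide (3.12) by $\varepsilon_n$, pass to the limit and project onto $V$. A constraint $i\notin J_+$ can have a positive limiting multiplier only if $\langle\nabla\varphi_i(\bar x),u^{j+1}\rangle=b_i$. We obtain
$$-(1+b\bar t_j)(u^{j+1}-u^j)-\bar t_j\nabla h(u^j)\in N_D(u^{j+1}).$$
This is the iteration of Lemma 2.2 with $\tau_j=\bar t_j/(1+b\bar t_j)\in(0,1]$.

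It remains to check the first condition in (2.3). We have $\langle x^k-x^0,s^k\rangle\ge0$. The second equation in (3.6) gives
$$\langle\nabla g(x^k),s^k\rangle=g(y^k)-\delta_k+o(\varepsilon_n^2)\ge-\delta_k+o(\varepsilon_n^2).$$
For $i\in J_+$, the equalities $\varphi_i(x^k)=\varphi_i(x^{k+1})=0$ give
$$\langle\nabla\varphi_i(x^k),s^k\rangle=-\tfrac12\langle\nabla^2\varphi_i(\bar x)s^k,s^k\rangle+o(\varepsilon_n^2).$$
Combining these three relations in $\langle\nabla L_n(x^k),s^k\rangle$, we find
$$\pi_j:=\langle\nabla h(u^j),u^j-u^{j+1}\rangle\le d_j+\tfrac b2\|u^{j+1}-u^j\|^2\le d_j+\tfrac b2\tau_j\pi_j.$$
Since $\pi_j\ge0$ and $b\tau_j\le1$, we have $\pi_j\le2d_j$. Lemma 2.2 now gives $\sum_jd_j<\infty$, which contradicts $\inf_jd_j>0$. □

## 4 Examples

We first return to the test problem of [3], which is the case $A=I$ of the following example.

**Example 4.1** Let $C=\{x\in\mathbb R^3\mid x_1^2+x_2^2\le40\}$, $Q=\{x\in\mathbb R^3\mid x_2-x_3^2\le1\}$ and $A=\operatorname{diag}(a_1,a_2,a_3)$ with $a_i>0$. We may assume that $a_2\sqrt{40}>1$, since otherwise $\Gamma=C$.

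Take $w=(0,-\sqrt{40},0)$. Let $x\in C\setminus\Gamma$ and $p=P_Q(Ax)$. Then $Ax-p$ is a positive multiple of $(0,1,-2p_3)$, and $p_2=1+p_3^2\le a_2\sqrt{40}$. Moreover,
$$\langle(0,1,-2p_3),p-Aw\rangle=2-p_2+a_2\sqrt{40}\ge2.$$
Since $p_3$ is bounded, (A1) holds. The two normals in (A3)(i) can be dependent only if $x_1=x_3=0$. There the equations $x_2^2=40$ and $a_2x_2=1$ are incompatible. By Theorem 3.2, the algorithm converges R-linearly from every point of $C$.

Unlike in the convex case, the limit need not be a nearest solution. Take $a_1=a_2=1$, $a_3>2$ and $x^0=(0,\frac54,0)$. For $1<t\le\frac54$ we have $F(0,t,0)=(0,t-1,0)$. So the iterates stay on the second axis and converge to $(0,1,0)$. The solution $(0,\frac54,\frac1{2a_3})$ is closer to $x^0$.

We next show that the null set in Theorem 3.1(a) cannot be omitted, and that Theorem 3.2 needs continuous second derivatives. The smooth background surface in the construction is modeled on the "Mexican hat" functions used for gradient methods [21].

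**Theorem 4.1** *For every choice of $\eta_{-1},\gamma,\sigma,\theta$ in Step 0, there are a positive diagonal $3\times3$ matrix $A$ and a set $Q\subset\mathbb R^3$ with the following properties.*

(a) *$Q$ is the epigraph of a function that is twice differentiable everywhere, has bounded second derivatives, and is $C^\infty$ off a circle.*

(b) *Conditions* (A1)–(A3) *hold with $C=\mathbb R^3$.*

(c) *For $x^0=0$, the cluster points of Algorithm 3.1 form a circle.*

*Proof* Write $x=(x',x_3)$ with $x'\in\mathbb R^2$. Put $\mu_k=\min\{\theta^{k+1}\eta_{-1},1\}$. These are the values produced by the algorithm when every first trial step is accepted.

*The orbit.* Define $\psi\in C^\infty(\mathbb R^2)$ by $\psi=0$ on the closed unit disc and
$$\psi\big((1+1/t)(\cos\phi,\sin\phi)\big)=2e^{-t}\big(1+\sin(t-\phi)\big),\qquad t>0.$$
Let $G_0$ be a compactly supported $C^\infty$ function equal to $\sqrt{4-\|u\|^2-\psi(u)}$ for $\|u\|\le\frac32$. For $k\ge1$, put $n=k+n_0$, where $n_0$ is a large fixed integer, and define
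$$u^k=(1+1/\log n)(\cos\log n,\sin\log n),\qquad x^k=(u^k,G_0(u^k)).$$
The cluster set of $\{x^k\}$ is the circle $\{\|x'\|=1,\ x_3=\sqrt3\}$.

At $u^k$ we have $\psi=2/n$, $\partial_t\psi=0$ and $\partial_\phi\psi=-2/n$. Therefore

$$\|x^k\|^2=4-\frac2n,\qquad\|x^{k+1}-x^k\|=\frac{1+o(1)}n,\qquad\nabla G_0(u^k)=-\frac{u^{k+1}}{x_3^{k+1}}+O(1/n).\tag{4.1}$$

For large $n_0$, it follows that $\langle x^{k+1}-x^k,x^k\rangle>0$. For $k\ge1$, let
$$y^k=x^k+\frac{\langle x^{k+1}-x^k,x^{k+1}\rangle}{\|x^{k+1}\|^2}\,x^{k+1}.$$
The coefficient here is positive and $O(n^{-2})$. Put $x^0=0$, and let $y^0=(u^1/2,y_3^0)$, with $y_3^0>0$ chosen so that $\langle y^0,x^1\rangle=\|x^1\|^2$. Then

$$\langle y^k,x^{k+1}\rangle=\|x^{k+1}\|^2,\qquad\langle x^{k+1}-x^k,x^k\rangle\ge0,\qquad k\ge0.\tag{4.2}$$

We shall arrange that

$$F(x^k)=\frac{x^k-y^k}{\mu_k^2}\quad(k\ge0),\qquad F(y^0)=-\frac{\|y^0\|^2}{\mu_0^2\|x^1\|^2}\,x^1.\tag{4.3}$$

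All these vectors have a negative third coordinate.

*Prescribing a value of $F$.* Let $A=\operatorname{diag}(T,T,a)$, where $a=\sqrt{(1-\sigma)/2}$ and $T\ge1$. We shall take $Q=A(\operatorname{epi}G)$ for a suitable function $G$.

Given a point $x$ and a vector $f$ with $f_3<0$, put
$$\omega=f/|f_3|,\qquad\chi=\|A^{-1}\omega\|^{-2}\le a^2,\qquad\ell(z)=|f_3|/\chi+\langle\omega,z-x\rangle.$$
Then $\ell(z)=L(z')-z_3$ for an affine function $L$. Suppose that $\ell(z)>0$ and that $G=L$ on a disc about $z'$ of radius greater than $a\ell(z)/T$. The sets $Q$ and $A\{\ell\le0\}$ then agree in the closed ball of radius $a\ell(z)$ about $Az$, and they meet this ball. So they have the same nearest point to $Az$, and

$$F(z)=\chi\,\ell(z)\,\omega.\tag{4.4}$$

For $z=x$, this reads $F(x)=f$.

*The set $Q$.* Consider the discs of radius $1/(10n)$ about $u^k$, $k\ge1$, and the discs of radius $1/10$ about $0$ and $u^1/2$. They are pairwise disjoint for large $n_0$. Indeed, take two centers on the spiral with parameters $n<n'$. If $\log n'-\log n\le1$, their polar angles differ by an amount between $1/(2n)$ and $1$. Otherwise their distances from the origin differ by more than $1/n$.

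Each prescription in (4.3) corresponds to one of these discs, with center $\bar u$ and radius $\varrho$, and it determines an affine function $L$ as above. Let $\zeta$ be a $C^\infty$ function supported in the open unit disc and equal to $1$ on the disc of radius $\frac12$. Set
$$G(u)=G_0(u)+\zeta\big((u-\bar u)/\varrho\big)\big(L(u)-G_0(u)\big)$$
on each disc, and $G=G_0$ elsewhere.

For large $n_0$ and $k\ge1$, the point $(y^k)'$ is within $\varrho/4$ of $u^k$. Also $\ell(x^k)=O(n^{-2})$ for $k\ge1$, and the values $|f_3|/\chi$ for the two other discs are bounded. These bounds are uniform in $T\ge1$. We may therefore fix $T$ so large that $a|f_3|/(\chi T)<\varrho/4$ for every disc. By (4.4), all of (4.3) holds.

By (4.1), $L-G_0$ has value $O(n^{-2})$ and gradient $O(n^{-1})$ at $u^k$. On the corresponding disc, $G-G_0$ and its first and second derivatives are thus $O(n^{-2})$, $O(n^{-1})$ and $O(1)$. This disc is at distance at least $1/(2\log n)$ from the unit circle, and the discs accumulate only on that circle. Hence $G-G_0$ is twice differentiable on the circle, with vanishing derivatives there. This proves (a), and with it (A2).

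Condition (A3) is trivial. To check (A1), note that the outer unit normal of $Q$ at $p=A(u,G(u))$ is a multiple of $A^{-1}(\nabla G(u),-1)$, with a positive factor bounded away from zero. The function $G$ is $C^1$ with compact support. So for $w=(0,0,w_3)$ with $w_3$ large,
$$\langle A^{-1}(\nabla G(u),-1),p-Aw\rangle=\langle\nabla G(u),u\rangle-G(u)+w_3\ge1$$
for all $u$. This gives (A1) and proves (b).

*The algorithm follows the orbit.* Suppose that it has reached $x^k$ without backtracking. Then $e^k=\mu_kF(x^k)$, and by (4.3) the first trial point is $y^k$. The test (3.1) becomes
$$\langle F(y^k),F(x^k)\rangle\ge\sigma\|F(x^k)\|^2.$$
For $k=0$, the left side equals $\|F(x^0)\|^2$. For $k\ge1$, we have $\omega=-x^{k+1}/x_3^{k+1}$ and $\|\omega\|^2\le2$. Consequently
$$\ell(y^k)=(1-\mu_k^2\chi\|\omega\|^2)\,\ell(x^k)\in[\sigma\ell(x^k),\ell(x^k)].$$
So (4.4) applies at $y^k$, and the test is passed again.

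In both cases $F(y^k)$ is a negative multiple of $x^{k+1}$. By (4.2),
$$H^1_k=\{x\mid\langle x,x^{k+1}\rangle\ge\|x^{k+1}\|^2\}.$$
The projection of $0$ onto this halfspace is $x^{k+1}$, which lies in $H^2_k$ by (4.2). Hence $x^{k+1}$ is the next iterate, and (c) follows. □

## 5 Some concluding remarks

Under (A1) and (A2), a step of the hybrid CQ algorithm can fail to reduce the residual geometrically only by increasing $R_k$ by an amount comparable to that residual. This fact replaces the inclusion $\Gamma\subset H^1_k\cap H^2_k$ on which the convex theory rests. For $C=\mathbb R^N$ and under (A1), a $C^2$ boundary forces R-linear convergence from every starting point. Bounded second derivatives guarantee it from almost every starting point, but already in $\mathbb R^3$ they allow an exceptional sequence that does not converge.

Two questions remain open. Condition (A3)(ii) was used only to make the limiting iteration a projected gradient method in a fixed metric, and we do not know whether Theorem 3.2 holds without it when $N\ge4$. Also, the proofs use compactness and give no explicit convergence factor.
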